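\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Limits of Covert Packet Insertion on Arbitrary Renewal Channels, with the Exact Square-Root Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice inserts packets into a stream sent by Jack, and Bob removes them downstream. A warden watches the packet timings either before or after Bob, and the sum of his error probabilities must stay at least $1-\epsilon$, where $0<\epsilon<1/2$. Soltani, Goeckel, Towsley and Houmansadr showed that on the order of $\sqrt N$ out of $N$ packets can be Alice's when the stream is a renewal process with a smooth density of full support. We find the exact constant and remove the regularity conditions. For every renewal stream whose inter-packet delays have mean $\mu$ and variance $\sigma^2\in(0,\infty)$, the optimum is asymptotic to $2\Phi^{-1}(\frac12+\epsilon)\frac{\sigma}{\mu}\sqrt N$, where $\Phi$ is the standard normal distribution function. If Jack's packets may be delayed by only $o(\sqrt N)$, then $\epsilon$ is replaced by $\epsilon/2$. Against a warden who sees $\mathcal O(N)$ packets, both formulas extend to point processes that satisfy a conditional invariance principle and a start-up condition, including irreducible Markov-modulated Poisson processes with positive rates. For arbitrary renewal streams we give a necessary and sufficient condition for insertion with vanishing detectability. The square-root law holds for a renewal stream if and only if the variance is finite and nonzero, and a tail of order $x^{-\alpha}$ with $1<\alpha<2$ allows $\Theta(N^{1/\alpha})$ packets.
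\end{abstract}

\section{Introduction}
Encryption hides what is said, but it leaves visible the fact that something is being said. Covert communication aims to hide that fact too. Bash, Goeckel and Towsley~\cite{bash} proved that the number of covert bits on a Gaussian channel grows as the square root of the blocklength. The constant in this law was found for memoryless channels under a relative entropy constraint in~\cite{wang,bloch}. Tahmasbi and Bloch~\cite{tahmasbi} found it for binary-input channels under a total variation constraint, where it involves a Gaussian quantile.

In packet networks, information can be carried by timings~\cite{verdu} or by extra packets. Soltani, Goeckel, Towsley and Houmansadr established square-root laws for inserting packets into Poisson~\cite{s15} and renewal~\cite{s16,source} streams. For Poisson streams, Dvorkind and Cohen~\cite{dvorkind} computed the exact relation between the insertion rate and the warden's error. Related square-root laws hold for jobs inserted into a queue~\cite{jiang}, and Sahithi, Yardi and Ravi~\cite{sahithi} recently obtained constants for Poisson insertion into an M/M/1 queue observed through its busy periods.

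We work in the model of~\cite{source}, which is the closest earlier work. Jack's packets travel to Steve through Alice and then Bob. Alice adds packets, Bob removes them, and both can buffer Jack's packets. The warden Willie sees timings only, and Alice and Bob do not know whether he sits before or after Bob. Theorem~2 of~\cite{source} gives the order $\sqrt N$ when the inter-packet delays (IPDs) are independent and identically distributed (i.i.d.), with a density supported on all of $\mathbb R^+$ that obeys third-order regularity conditions. Its converse also uses a finite variance. The optimal constant is not determined there, and general point processes are posed as an open problem. We know of no later work that settles either question.

We consider two traffic models. The first is a renewal channel with a completely arbitrary IPD law. Theorem~\ref{th:renewal} shows that $k$ packets can be inserted with vanishing detectability if and only if the Kolmogorov distance between the times of Jack's packets $N+1-k$ and $N+1$ vanishes. Its bounds hold for every $N$ and are uniform over all IPD laws.

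The second model allows dependent IPDs. It assumes a conditional invariance principle, with mean $\mu$ and long-run variance $\sigma^2$, and the ability to build a small initial backlog covertly. For $0<\epsilon<1/2$ and a warden who sees $\mathcal O(N)$ packets, Theorem~\ref{th:main} shows that the largest number of covert packets is
\begin{equation}\label{eq:main}
K(N,\epsilon)=\Big(2\Phi^{-1}\big(\tfrac12+\epsilon\big)+o(1)\Big)\frac{\sigma}{\mu}\sqrt N .
\end{equation}
It also gives the exact constant when delays must be $o(\sqrt N)$. The model covers a class of hidden Markov streams. It also covers every renewal stream with $0<\sigma^2<\infty$, and there Willie may watch forever. Discrete, uniform and finite-variance Pareto IPDs, all excluded in~\cite{source}, are thus included. Corollary~\ref{cor} combines the two theorems to identify the renewal channels that obey the square-root law, and gives the growth rate for power-law tails.

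The scheme of Theorem~\ref{th:renewal} keeps the idea of~\cite{source} that Bob first builds a backlog and Alice then replaces packets. It changes the way the backlog is built. In Theorem~\ref{th:main}, each node instead synthesizes a fresh stream and makes it follow the incoming one on a coarse scale. The tool for this is the classical conditional quantile transform~\cite{rosenblatt}, applied to block sums as in strong approximation~\cite{csorgo}.

Section~\ref{sec:model} gives the model and definitions. Sections~\ref{sec:renewal} and~\ref{sec:memory} treat the two traffic models. Section~\ref{sec:disc} discusses the results, Section~\ref{sec:future} lists open problems, and Section~\ref{sec:conc} concludes.

\section{System Model and Definitions}\label{sec:model}
\subsection{System Model}
Jack's IPDs are positive random variables $X_1,X_2,\ldots$, and his $n$th packet reaches Alice at time $S_n=X_1+\cdots+X_n$. Packets leave Alice at times $a_1\le a_2\le\cdots$ and leave Bob at times $b_1\le b_2\le\cdots$. The links add no delay. Only Alice can insert packets; Bob recognizes and removes them. All of Jack's packets must reach Steve, in order. Alice and Bob act causally and may use private randomness, but they share no secret.

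Willie observes $(a_i)_{i\le\bar N}$ in Setting~1 and $(b_i)_{i\le \bar N}$ in Setting~2, where $N<\bar N\le\infty$. Everyone knows Jack's law and the scheme. We use one of the following assumptions.

\emph{Assumption 1 (Arbitrary renewal channel):} The $X_i$ are i.i.d.\ copies of a variable $X$ with any law $F$ on $(0,\infty)$.

\emph{Assumption 2 (Channel with memory):} There are constants $\mu,\sigma\in(0,\infty)$ such that, with
\[
W_N(t)=\frac{S_{\lfloor Nt\rfloor}-\mu\lfloor Nt\rfloor}{\sigma\sqrt N},
\]
the following conditions hold.
\begin{itemize}
\item[(C1)] On each compact interval, the process $W_N$ converges in law to standard Brownian motion $W$.
\item[(C2)] For all $0<t<t'$, in probability as $N\to\infty$,
\[
\sup_w\Big|\PP\big(W_N(t')-W_N(t)\le w\,\big|\,S_1,\ldots,S_{\lfloor Nt\rfloor}\big)-\Phi\big(w/\sqrt{t'-t}\big)\Big|\to0 .
\]
\item[(C3)] (Start-up) For each $\gamma\in(0,1)$ there is $\eta_0>0$ such that, for all large $n$, some randomized rule produces times $S_1'\le\cdots\le S_n'$ as follows. Each $S_i'$ is chosen after seeing only $S_1,\ldots,S_i$, and $S_i'\ge S_i$. The laws of $(S_i')_{i\le n}$ and $(S_i)_{i\le n}$ are at total variation distance at most $\gamma$, and $\PP(S_n'-S_n<\eta_0\sqrt n)\le\gamma$.
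\end{itemize}
Condition (C2) is a conditional central limit theorem, in the spirit of~\cite{dedecker}. In (C3), the constant $\eta_0$ may be arbitrarily small.

\subsection{Definitions}
Under the null hypothesis, $a_i=b_i=S_i$ for all $i$. Under the alternative, Alice and Bob run their scheme. The smallest sum $\PP_{FA}+\PP_{MD}$ of Willie's false alarm and missed detection probabilities equals one minus the total variation distance between the two laws of his observation. We say that two laws, or variables with those laws, are \emph{within} $\gamma$ if their total variation distance is at most $\gamma$.

\begin{definition}
A scheme is an \emph{$(N,k)$-scheme} if, with probability one, at least $k$ of the first $N$ packets leaving Alice are her own. It is \emph{$\epsilon$-covert} if $\PP_{FA}+\PP_{MD}\ge1-\epsilon$ for every test in each setting. $K(N,\epsilon)$ is the largest $k$ for which an $\epsilon$-covert $(N,k)$-scheme exists.
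\end{definition}

\begin{definition}
A sequence of schemes indexed by $N$ has \emph{low delay} if $\max_{j\le N}(b_j-S_j)/\sqrt N\to0$ in probability.
\end{definition}

For $1\le k\le N$, define
\[
Q_N(k)=\sup_t\,\PP(S_{N+1-k}\le t<S_{N+1}).
\]
This is the Kolmogorov distance between $S_{N+1-k}$ and $S_{N+1}$. It is positive, because the IPDs are. We write $x\wedge r=\min(x,r)$ and call Alice's $i$th departure \emph{slot} $i$.

\section{Arbitrary Renewal Channels (Assumption 1)}\label{sec:renewal}
Our converses rest on one observation, which holds for any traffic.

\begin{lem}\label{lem:count}
Every $(N,k)$-scheme with $k\ge1$ has $a_{N+1}\le b_{N+1-k}$. If the scheme is $\epsilon$-covert, then $Q_N(k)\le2\epsilon$.
\end{lem}
\begin{proof}
The first $N$ slots carry at most $N-k$ of Jack's packets, so his packet $N+1-k$ does not reach Bob before $a_{N+1}$. Hence, for every $t$,
\[
\PP(S_{N+1-k}\le t)-\epsilon\le\PP(b_{N+1-k}\le t)\le\PP(a_{N+1}\le t)\le\PP(S_{N+1}\le t)+\epsilon.\qedhere
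\]
\end{proof}

In~\cite{source}, Bob slows the stream by stretching time, and this is why smoothness and full support are needed there. We reweight the IPD law instead. For $r>0$, let
\[
m(r)=\EE[X\wedge r],\qquad v(r)=\Var(X\wedge r).
\]

\begin{lem}\label{lem:slow}
Let $\Lambda=nv(r)/r^2$ and $0<\beta\le\sqrt\Lambda$. From each $X_i$ and fresh randomness one can compute $Y_i\ge X_i$ so that $(Y_i)_{i\le n}$ is within $\beta$ of $(X_i)_{i\le n}$ and
\[
\PP\Big(\sum_{i\le n}(Y_i-X_i)<\tfrac12\beta\sqrt\Lambda\,r\Big)\le\frac{4}{\beta\sqrt\Lambda}.
\]
\end{lem}
\begin{proof}
The function
\[
g(x)=1+\beta\,\frac{x\wedge r-m(r)}{\sqrt{nv(r)}}
\]
has mean one under $F$, and it is nonnegative because $\beta\le\sqrt\Lambda$. It is nondecreasing, so the law $F'=gF$ stochastically dominates $F$. Fix a coupling of $X\sim F$ and $Y\sim F'$ with $Y\ge X$, and draw $Y_i$ from the conditional law of $Y$ given $X=X_i$.

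The relative entropy satisfies $\mathcal D(F'\|F)\le\EE(g(X)-1)^2=\beta^2/n$. Additivity and Pinsker's inequality give the first claim.

Next, $T=\sum_{i\le n}(Y_i\wedge r-X_i\wedge r)$ is at most $\sum_{i\le n}(Y_i-X_i)$, and $\EE T=\beta\sqrt{nv(r)}=\beta\sqrt\Lambda\,r$. The summands of $T$ are independent and lie in $[0,r]$, so $\Var T\le r\,\EE T$. Chebyshev's inequality gives the second claim.
\end{proof}

\begin{thm}\label{th:renewal}
Under Assumption~1, let $1\le k\le N<\bar N\le\infty$ and $q=Q_N(k)$. If $q<1$, there is an $\epsilon$-covert $(N,k)$-scheme with
\[
\epsilon=12\,\big(\ln(1/q)\big)^{-1/4}.
\]
Conversely, every $\epsilon$-covert $(N,k)$-scheme has $\epsilon\ge q/2$. In particular, $k_N$ packets can be inserted with $\epsilon\to0$ if and only if $Q_N(k_N)\to0$.
\end{thm}

\begin{proof}
\emph{(Achievability)}

\textbf{\textit{Construction}}: Put $n=N+1-k$. Take $r>0$ with $\Lambda=nv(r)/r^2\ge16$, and let $\beta=\Lambda^{-1/4}$. Alice keeps Jack's timing, so $a_i=S_i$. She fills slots $n,\ldots,N$ with her own $k$ packets and sends Jack's packet $j\ge n$ in slot $j+k$. Bob sees all the $X_i$ and computes $Y_1,\ldots,Y_n$ by Lemma~\ref{lem:slow}. His planned release time for Jack's packet $j$ is
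\[
\tilde b_j=Y_1+\cdots+Y_j\quad(j\le n),\qquad \tilde b_j=\tilde b_n+S_{j+k}-S_{n+k}\quad(j>n).
\]
He knows $\tilde b_j$ by the time the packet arrives, and releases it at the later of $\tilde b_j$ and its arrival time.

\textbf{\textit{Analysis}}: (\emph{Covertness, Setting 1}) Willie sees Jack's own timings.

(\emph{Covertness, Setting 2}) The planned IPDs are $Y_1,\ldots,Y_n,X_{n+k+1},X_{n+k+2},\ldots$, and this infinite sequence is within $\beta$ of Jack's. Bob keeps his whole plan if $\tilde b_n\ge S_{n+k}$, and hence if
\[
\sum_{i\le n}(Y_i-X_i)\ \ge\ r\ \ge\ S_{n+k}-S_n .
\]
Since $\beta\sqrt\Lambda\ge2$, the first inequality fails with probability at most $4\Lambda^{-1/4}$. If the second fails, then $\sum_{n<i\le n+k}(X_i\wedge r)\ge r$, which has probability at most $km(r)/r$. So for every $r>0$ there is an $\epsilon$-covert $(N,k)$-scheme with
\begin{equation}\label{eq:ach}
\epsilon=5\Lambda^{-1/4}+\frac{k\,m(r)}{r},\qquad \Lambda=\frac{(N+1-k)\,v(r)}{r^2}.
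\end{equation}
For $\Lambda<16$ this statement is trivial, because then $\epsilon>1$.

(\emph{Choice of $r$}) We may assume $\ln(1/q)\ge12^4$, since otherwise the claimed $\epsilon$ exceeds one. Then $\delta=12\sqrt q\le1/2$. The function $km(r)/r=k\,\EE[(X/r)\wedge1]$ is continuous, with limits $k$ at zero and $0$ at infinity. Choose $r$ so that it equals $\delta$. We show that the corresponding $\Lambda$ is large.

Let $U_i=(X_i/r)\wedge1$, which has mean $\delta/k\le1/2$ and variance $\Lambda/n$. Then $p=\PP(U_1=1)$ satisfies $p\le1/2$ and $p\le4\Lambda/n$. The event that $U_1,\ldots,U_n$ are all below $1$ therefore has probability
\[
(1-p)^n\ge e^{-2np}\ge e^{-8\Lambda}.
\]
Given this event, $S_n/r$ is a sum of i.i.d.\ terms with total variance at most $\Lambda/(1-p)\le2\Lambda$. By Chebyshev's inequality, some closed interval $I$ of length $4\sqrt\Lambda$ has $\PP(S_n/r\in I)\ge e^{-8\Lambda}/2$.

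The variable $R=(S_{n+k}-S_n)/r$ is independent of $S_n$, and $R\wedge1\ge1-\prod_{n<i\le n+k}(1-U_i)$. Thus $\EE[R\wedge1]\ge1-e^{-\delta}\ge\delta/2$. Integrating over $I'=I+[0,1]$ gives
\[
(1+4\sqrt\Lambda)\,q\ \ge\int_{I'}\PP\Big(\frac{S_n}{r}\le t<\frac{S_n}{r}+R\Big)dt\ \ge\ \PP\Big(\frac{S_n}{r}\in I\Big)\EE[R\wedge1]\ \ge\ \frac{\delta}{4}e^{-8\Lambda}.
\]
As $1+4\sqrt\Lambda\le3e^{2\Lambda}$, we get $q\ge\sqrt q\,e^{-10\Lambda}$, that is, $\Lambda\ge\frac1{20}\ln(1/q)$. The value of $\epsilon$ in~\eqref{eq:ach} is therefore at most
\[
11(\ln(1/q))^{-1/4}+12\sqrt q\ \le\ 12(\ln(1/q))^{-1/4}.
\]

\emph{(Converse)} This is Lemma~\ref{lem:count}.
\end{proof}

\section{Channels with Memory (Assumption 2)}\label{sec:memory}
We now show that Lemma~\ref{lem:count} is asymptotically exact under Assumption~2. First we record some channels that satisfy the assumption.

\begin{lem}\label{lem:markov}
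Let $Z_0,Z_1,\ldots$ be an irreducible finite Markov chain, which no party need observe. Given the chain, let the $X_i$ be independent with laws $F_{Z_{i-1}Z_i}$ of finite variance. Suppose that $F_{zz'}\ge c\nu$ for every possible transition $z\to z'$, where $c>0$ and $\nu$ is a probability measure that is not a point mass. Then Assumption~2 holds, with $\mu$ and $\sigma^2$ the long-run mean and variance of the IPDs.
\end{lem}
The proof is in Appendix~\ref{app:markov}. A chain with one state gives every renewal channel with $0<\Var X<\infty$. A Poisson process with positive rates modulated by an irreducible finite chain also qualifies. Take $Z_i$ to be the modulating state at the $i$th packet. Each $F_{zz'}$ then has an exponential tail and a continuous positive density, so $\nu$ can be uniform on $[1,2]$.

Our scheme is built from a \emph{retimer}, which converts a stream with one small drift into a stream with another. Fix $\theta>0$, $\gamma\in(0,1)$ and an integer $L\ge2$, and write $s=\sigma\sqrt N$. Choose further constants, independent of $N$, in this order.
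\begin{enumerate}
\item Choose $u\in(0,\gamma)$ with $\PP(\max_{t\le u}|W(t)|\ge\gamma)<\gamma$.
\item Choose $\eta\in(0,\gamma]$ so that, for large $N$, the rule of (C3) on $\lfloor uN\rfloor$ packets ends with a lag of at least $\eta s$ with probability at least $1-\gamma$.
\item Choose a large integer $M$, and put $h=(1-u)/M$. We require $h<u$ and $2\theta h\le\eta/10$, as well as two conditions in the proof of Lemma~\ref{lem:retime}.
\end{enumerate}
Let $t_j=u+jh$ and $n_j=\lfloor Nt_j\rfloor$, and let $J$ be the least index with $t_J\ge L+1$. \emph{Block} $j$ of a sequence of times $x$ consists of the $x_i$ with $n_{j-1}<i\le n_j$, and its \emph{duration} is $x_{n_j}-x_{n_{j-1}}$. Put $f(t)=\max(0,(t\wedge1)-u)$.

Given $x_1,\ldots,x_{n_{j-1}}$ and a real number $z$, we \emph{generate block $j$ from $z$} as follows. Let $G$ be the conditional distribution function of the duration of block $j$ given this past, under Jack's law. Set the duration to the quantile $G^{-1}(\Phi(z))$. Then draw the block from Jack's conditional law given the past and this duration. If $z$ is standard normal and independent of the past, the block has exactly Jack's conditional law.

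For $|\tau|\le\theta$, let $c_j(\tau)=\tau\sqrt h$ for $j\le M$ and $c_j(\tau)=0$ for $j>M$. Define a law $\Pi_\tau$ on pairs $(x,z)$ in three steps. Draw $x_1,\ldots,x_{n_0}$ from Jack's law. Independently, draw independent $z_j\sim\mathcal N(c_j(\tau),1)$ for $1\le j\le J$. Then generate each block $j$ from $z_j$.

Let $P_\tau$ be the law of $x$, so that $P_0$ is Jack's law. The laws $\Pi_\tau$ and $\Pi_0$ differ only through a shift of the Gaussian vector $z$, of Euclidean length at most $|\tau|$. Consequently,
\begin{equation}\label{eq:tv}
P_\tau\text{ is within }2\Phi(|\tau|/2)-1\text{ of }P_0 .
\end{equation}
The likelihood ratio $d\Pi_\tau/d\Pi_0$ has second moment at most $e^{\theta^2}$. By the Cauchy--Schwarz inequality, every event $A$ satisfies
\begin{equation}\label{eq:cs}
\Pi_\tau(A)^2\le e^{\theta^2}\,\Pi_0(A).
\end{equation}

The \emph{retimer from $\tau$ to $\tau'$} maps input times $x$ to planned output times $y$ as follows.
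\begin{enumerate}
\item It obtains $y_1,\ldots,y_{n_0}$ from $x_1,\ldots,x_{n_0}$ by the rule of (C3). This step does not use $\tau$ or $\tau'$.
\item When input block $j$ is complete, it draws $z_j$ from its conditional law under $\Pi_\tau$ given $x_1,\ldots,x_{n_j}$, and sets $\zeta_j=z_j-c_j(\tau)$. The variables $\zeta_{-1}$ and $\zeta_0$ are fresh standard normals.
\item Given its own past $y_1,\ldots,y_{n_{j-1}}$, it generates output block $j$ from $z_j'=\zeta_{j-2}+c_j(\tau')$.
\end{enumerate}
The lag of two blocks lets the retimer work in real time even when its output runs ahead of its input.

\begin{lem}\label{lem:retime}
Under Assumption~2, if $M$ is large enough, the following holds for all large $N$ and all $\tau,\tau'\in[-\theta,\theta]$. If $x\sim P_\tau$, then $y$ is within $\gamma$ of $P_{\tau'}$. Moreover, with probability at least $1-7\gamma$:
\begin{itemize}
\item[(R1)] $0\le y_i-x_i\le2\gamma s$ for $i\le n_0$, and $D:=y_{n_0}-x_{n_0}\ge\eta s$.
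\item[(R2)] For all $n_0\le i\le n_J$ and all integers $i',i''\in[i-hN,i]$,
\[
\big|y_{i'}-x_{i''}-\mu(i'-i'')-D-(\tau'-\tau)\,s\,f(i/N)\big|\le\eta s/2 .
\]
\item[(R3)] $x_{n_{j-2}}\le y_{n_{j-1}}$ for $3\le j\le J$, so $\zeta_{j-2}$ is available when output block $j$ begins.
\end{itemize}
\end{lem}

\begin{proof}
(\emph{Law of the output}) Under $\Pi_\tau$, the joint law of $z_j$ and block $j$, given all earlier times and earlier $z$'s, depends only on the earlier times. Drawing the block first and $z_j$ afterwards does not change this law. So in the retimer, $(x,z)\sim\Pi_\tau$.

It follows that $\zeta_{-1},\ldots,\zeta_J$ are i.i.d.\ standard normal, and independent of $x_1,\ldots,x_{n_0}$ and $y_1,\ldots,y_{n_0}$. Hence $(y,z')$ is produced by the procedure that defines $\Pi_{\tau'}$, except that its first $n_0$ times are only within $\gamma$ of Jack's law. Thus $(y,z')$ is within $\gamma$ of $\Pi_{\tau'}$.

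(\emph{A likely event}) Put $w_i=(x_i-\mu i)/s$ for $i\le n_J$. Call $(x,z)$ \emph{regular} if
\begin{align}
|w_i-w_{i'}|&\le\eta/20&&\text{whenever }|i-i'|\le2hN,\label{eq:e1}\\
\Big|w_{n_j}-w_{n_0}-\sqrt h\sum_{l=1}^jz_l\Big|&\le\eta/20&&\text{for }0\le j\le J,\label{eq:e2}\\
|w_i|&\le\gamma&&\text{for }i\le n_0.\label{eq:e3}
\end{align}
By (C1) and the uniform continuity of $W$ on $[0,L+2]$, we can take $M$ so large that~\eqref{eq:e1} fails under $\Pi_0$ with probability at most $\gamma^2e^{-\theta^2}/2$ for all large $N$. Since $J=\mathcal O(1/h)$, a Gaussian tail bound also lets us take $M$ so large that
\begin{equation}\label{eq:zeta}
\sqrt h\max_{-1\le j\le J}|\zeta_j|\le\eta/20
\end{equation}
with probability at least $1-\gamma$. Fix such an $M$.

Under $\Pi_0$, the increment $w_{n_j}-w_{n_{j-1}}$ is the $\Phi(z_j)$-quantile of its conditional distribution function. By (C2), that function converges uniformly in probability to the continuous, strictly increasing function $\Phi(\cdot/\sqrt h)$. Hence $w_{n_j}-w_{n_{j-1}}-\sqrt h\,z_j\to0$ in probability. As $J$ is fixed, \eqref{eq:e2} fails under $\Pi_0$ with probability tending to zero.

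By~\eqref{eq:cs}, for large $N$ the probability under $\Pi_\tau$ that \eqref{eq:e1} or \eqref{eq:e2} fails is at most $\gamma$. By the choice of $u$, the same bound holds for~\eqref{eq:e3}. So $(x,z)$ is irregular with probability at most $2\gamma$, and $(y,z')$ with probability at most $3\gamma$. With probability at least $1-7\gamma$, therefore, both are regular, \eqref{eq:zeta} holds, and $D\ge\eta s$. We work on this event.

(\emph{Tracking}) Property (R1) follows from (C3) and from~\eqref{eq:e3} for both streams. For (R2), let $j$ be the largest index with $n_j\le i$. Both $i'$ and $i''$ are at distance at most $2hN$ from $n_j$. Applying \eqref{eq:e1} and \eqref{eq:e2} to both streams gives
\[
\Big|\frac{y_{i'}-x_{i''}-\mu(i'-i'')-D}{s}-\sqrt h\sum_{l=1}^j(z_l'-z_l)\Big|\le\frac{4\eta}{20}.
\]
The sum telescopes:
\[
\sqrt h\sum_{l=1}^j(z_l'-z_l)=(\tau'-\tau)f(t_j)+\sqrt h\,(\zeta_{-1}+\zeta_0-\zeta_{j-1}-\zeta_j).
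\]
By~\eqref{eq:zeta}, the last term is at most $4\eta/20$ in absolute value. Replacing $f(t_j)$ by $f(i/N)$ adds an error of at most $2\theta h\le2\eta/20$. The three errors sum to at most $\eta/2$, which proves (R2).

Finally, (R1) and (R2) give $y_{n_{j-1}}\ge x_{n_{j-1}}-2\theta s$, while \eqref{eq:e1} gives $x_{n_{j-1}}-x_{n_{j-2}}\ge\mu(hN-1)-s$. Since $s=o(N)$, (R3) follows.
\end{proof}

\begin{thm}\label{th:main}
Let Assumption~2 hold, let $0<\epsilon<1/2$, and let $N<\bar N=\mathcal O(N)$.
\begin{itemize}
\item[(a)] $\displaystyle\lim_{N\to\infty}\frac{K(N,\epsilon)}{\sqrt N}=2\Phi^{-1}\Big(\frac12+\epsilon\Big)\frac\sigma\mu$.
\item[(b)] There is a low-delay sequence of $\epsilon$-covert $(N,k_N)$-schemes with
\[
\lim_{N\to\infty}\frac{k_N}{\sqrt N}=2\Phi^{-1}\Big(\frac{1+\epsilon}2\Big)\frac\sigma\mu .
\]
Conversely, no such sequence has a larger $\limsup k_N/\sqrt N$.
\end{itemize}
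For a renewal channel with $0<\Var X<\infty$, both statements hold for all $N<\bar N\le\infty$.
\end{thm}

\begin{proof}
\emph{(Achievability)}

\textbf{\textit{Construction}}: Take $L$ with $\bar N\le LN$, and let $\theta$, $\gamma$ and the other constants be as above. Alice picks a bit $C$, which is fair in part (a) and always $1$ in part (b). Put
\[
(\theta_1,\theta_2)=(\theta,0)\ \text{ if }C=1,\qquad(\theta_1,\theta_2)=(0,\theta)\ \text{ if }C=0 .
\]
The number of her own packets in the first $i$ slots is
\[
\kappa_i=\big\lfloor\theta sf(i/N)/\mu\big\rfloor+C\cdot\mathbf 1\{i\ge n_0\}.
\]
For large $N$, the increments of $\kappa_i$ are $0$ or $1$, and
\begin{equation}\label{eq:kappa}
\kappa_i\le hN,\qquad|\mu\kappa_i-\theta sf(i/N)|\le\mu .
\end{equation}
Slot $i$ carries one of Alice's packets if $\kappa_i>\kappa_{i-1}$. Otherwise it carries Jack's packet $i-\kappa_i$. Slot $n_0$ is hers exactly when $C=1$, so Bob learns $C$ before he needs it.

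Alice plans her slot times $\tilde a$ by running the retimer from $0$ to $-\theta_1$ on Jack's times. Bob plans his release times by running the retimer from $-\theta_1$ to $\theta_2$ on the times of all the packets he receives. Let $\tilde b$ be his plan when his input is $\tilde a$.

A node may be unable to keep its plan, because a packet or a variable $\zeta_j$ is late. From then on it sends its remaining packets in the prescribed order as soon as they are available. It does the same when its plan ends. The scheme is thus always causal and delivers all of Jack's packets in order.

\textbf{\textit{Analysis}}: (\emph{Feasibility}) Condition on $C$. By Lemma~\ref{lem:retime}, $\tilde a$ is within $\gamma$ of $P_{-\theta_1}$. The lemma then applies to Bob with an extra error of $\gamma$. So $\tilde b$ is within $2\gamma$ of $P_{\theta_2}$, and (R1)--(R3) hold for both retimers with probability at least $1-15\gamma$. On this event, let $D_A,D_B\in[\eta s,2\gamma s]$ be the two initial lags.

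For $i<n_0$ we have $\kappa_i=0$ and $S_i\le\tilde a_i\le\tilde b_i$. For $n_0\le i\le n_J$, apply (R2) to Alice with $(i',i'')=(i,i-\kappa_i)$ and to Bob with $(i',i'')=(i-\kappa_i,i)$. Using \eqref{eq:kappa} and $\theta_1+\theta_2=\theta$, we obtain
\begin{align}
\big|\tilde a_i-S_{i-\kappa_i}-D_A-\theta_2sf(i/N)\big|&\le\eta s/2+\mu,\label{eq:A}\\
\big|\tilde b_{i-\kappa_i}-\tilde a_i-D_B\big|&\le\eta s/2+\mu.\label{eq:B}
\end{align}
For large $N$ it follows that
\begin{equation}\label{eq:order}
S_{i-\kappa_i}\le\tilde a_i\le\tilde b_{i-\kappa_i}\qquad\text{for all }i\le n_J .
\end{equation}
Each packet is therefore present when it is due, and by (R3) so is each $\zeta_j$. Alice keeps her plan through slot $n_J$, and Bob keeps his through packet $\ell:=n_J-\kappa_{n_J}\ge LN$.

(\emph{Covertness, Setting 1}) Given $C$, Willie's observation is within $16\gamma$ of $P_{-\theta_1}$, restricted to his window.

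(\emph{Covertness, Setting 2}) Given $C$, it is within $17\gamma$ of $P_{\theta_2}$, restricted likewise.

In part (a), each of $\theta_1$ and $\theta_2$ is zero with probability $1/2$. By~\eqref{eq:tv} and convexity, the observation in either setting is within
\[
\Phi(\theta/2)-\tfrac12+17\gamma
\]
of Jack's law. This is at most $\epsilon$ if $\theta<2\Phi^{-1}(\frac12+\epsilon)$ and $\gamma$ is small. In part (b) the bound is $2\Phi(\theta/2)-1+17\gamma$, which is at most $\epsilon$ if $\theta<2\Phi^{-1}(\frac{1+\epsilon}2)$ and $\gamma$ is small.

(\emph{Number of Packets and Delay}) Alice always inserts $\kappa_N\ge\lfloor\theta(1-\gamma)s/\mu\rfloor$ packets in the first $N$ slots. In part (b) we have $\theta_2=0$. By (R1), \eqref{eq:A} and \eqref{eq:B}, each of Jack's first $N$ packets is then delayed by at most $6\gamma s$ on the event above. Letting $\theta$ increase to its bound and $\gamma$ decrease to zero, slowly enough as $N\to\infty$, proves achievability in both parts.

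(\emph{Unlimited Observation}) On a renewal channel, take $L=2$ and continue the plans by
\[
\tilde a_{n_J+i}=\tilde a_{n_J}+S_{\ell+i}-S_\ell,\qquad \tilde b_{\ell+i}=\tilde b_\ell+\tilde a_{n_J+i}-\tilde a_{n_J}\qquad(i\ge1).
\]
This replaces Bob's earlier plan beyond packet $\ell$. Each node now delays Jack's packets by a constant, which is nonnegative when~\eqref{eq:order} holds. Both planned streams continue with the IPDs $X_{\ell+1},X_{\ell+2},\ldots$. Given $C$, their earlier parts depend only on private randomness and on $X_1,\ldots,X_{n_{J-2}}$, and $n_{J-2}\le\ell$. The continuation is thus an independent copy of Jack's process, so all the total variation bounds hold with $\bar N=\infty$.

\emph{(Converse)} Fix $\theta>0$, and suppose that $\epsilon$-covert $(N,k)$-schemes with $k=\lceil\theta s/\mu\rceil$ exist for infinitely many $N$. This covers schemes that insert more than $k$ packets. Put $t=\mu(N+1)-\theta s/2$. By (C1),
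\[
\PP(S_{N+1-k}\le t)\to\Phi(\theta/2),\qquad\PP(S_{N+1}\le t)\to\Phi(-\theta/2).
\]
Lemma~\ref{lem:count} gives $2\Phi(\theta/2)-1\le2\epsilon$, which completes (a).

If the schemes have low delay, then $a_{N+1}\le b_{N+1-k}$ and $(b_{N+1-k}-S_{N+1-k})/s\to0$ in probability. Hence $\PP(a_{N+1}\le t)\ge\Phi(\theta/2)-o(1)$. Covertness in Setting~1 now gives $2\Phi(\theta/2)-1\le\epsilon$, which completes (b).
\end{proof}

\begin{cor}\label{cor}
Under Assumption~1, let $0<\epsilon<1/2$ and $N<\bar N\le\infty$.
\begin{itemize}
\item[(a)] If $X$ is constant, then $K(N,\epsilon)=0$.
\item[(b)] If $0<\Var X<\infty$, then~\eqref{eq:main} holds with $\mu=\EE X$ and $\sigma^2=\Var X$.
\item[(c)] If $\EE X^2=\infty$, then $K(N,\epsilon)/\sqrt N\to\infty$.
\item[(d)] If $\PP(X>x)=\Theta(x^{-\alpha})$ as $x\to\infty$, then
\[
K(N,\epsilon)=\begin{cases}\Theta(\sqrt{N\ln N}),&\alpha=2,\\ \Theta(N^{1/\alpha}),&1<\alpha<2,\\ \Theta(N/\ln N),&\alpha=1,\\ \Theta(N),&0<\alpha<1.\end{cases}
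\]
\end{itemize}
In particular, $K(N,\epsilon)=\Theta(\sqrt N)$ if and only if $0<\Var X<\infty$.
\end{cor}
The proof is in Appendix~\ref{app:cor}.

\section{Discussion}\label{sec:disc}
\subsection{Size of the gain over time stretching}
The proof of~\cite[Theorem 2]{source} guarantees about $\epsilon\sqrt{\psi N/(4c)}$ packets, where $\psi<1$ and $c$ is the Fisher information of the IPD law for a change of scale. Since $\Phi^{-1}(\frac12+\epsilon)\ge\sqrt{2\pi}\,\epsilon$, the value in~\eqref{eq:main} is larger by a factor of at least $10\sqrt c\,\sigma/\mu$. Part of the numerical factor is slack in the earlier analysis. The factor $\sqrt c\,\sigma/\mu$ is the cost of stretching time, and it is at least one by the Cram\'er--Rao inequality. It can be arbitrarily large: a Weibull law of shape $1/l$ has $c=l^{-2}$ and $\sigma^2/\mu^2=\binom{2l}{l}-1$.

\subsection{Delay and the random bit}
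When $C=0$, Alice ends with a backlog of order $\sqrt N$, as she does in~\cite{source}. Theorem~\ref{th:main} shows that requiring low delay is equivalent to halving $\epsilon$. The random bit matters little for small $\epsilon$. The same proof with $C=0$ and $\theta_1=\theta_2=\theta/2$ achieves the constant $4\Phi^{-1}(\frac{1+\epsilon}2)\sigma/\mu$, which matches the optimum to first order in $\epsilon$.

\subsection{The start-up condition cannot be dropped}
\begin{thm}\label{th:rigid}
Let Jack's IPDs come in i.i.d.\ pairs, equal to $(1,3)$ or $(2,1)$ with probability $1/2$ each. Then (C1) and (C2) hold, but $K(N,\epsilon)=0$ for all $N$ and all $\epsilon<1/2$.
\end{thm}
The proof is in Appendix~\ref{app:rigid}. With dependent IPDs, Gaussian fluctuations of the packet count do not by themselves allow any insertion.

\section{Future Work}\label{sec:future}
For heavy tails we have determined the order of $K(N,\epsilon)$ but not a constant. We also do not know the best function of $q$ in Theorem~\ref{th:renewal}. For channels with memory, our proof requires Willie's window to be $\mathcal O(N)$, and it does not cover long-range dependence. Finally, the retimer samples from exact conditional laws, and we have not studied how to do this efficiently.

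\section{Conclusion}\label{sec:conc}
On every renewal channel, a comparison of two packet arrival times decides whether insertion with vanishing detectability is possible. When the IPD variance is finite and nonzero, the same comparison gives the exact throughput $(2\Phi^{-1}(\frac12+\epsilon)+o(1))(\sigma/\mu)\sqrt N$ for $0<\epsilon<1/2$. Against a window of $\mathcal O(N)$ packets, this formula extends to all point processes that satisfy (C1)--(C3). Renewal channels with infinite variance always exceed the square-root law.

\appendices
\section{Proof of Lemma~\ref{lem:markov}}\label{app:markov}
Let $P$ be the transition matrix and $\pi$ the stationary law. Put $e(z)=\EE[X_1\mid Z_0=z]$ and $\mu=\sum_z\pi(z)e(z)$. By irreducibility, the equation $g-Pg=e-\mu$ has a solution $g$. Then
\[
d_i=X_i-\mu+g(Z_i)-g(Z_{i-1})
\]
are martingale differences, and their partial sums differ from $S_n-n\mu$ by a bounded amount.

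The conditional variance of $d_i$ is a function of $Z_{i-1}$. By the ergodic theorem, the averages of these variances converge almost surely to $\sigma^2=\EE_\pi d_1^2$. This limit is positive because no $F_{zz'}$ is a point mass. The $d_i^2$ are uniformly integrable, so Lindeberg's condition holds. These are the hypotheses of the martingale invariance principle~\cite[Theorem 18.2]{billingsley}, which yields (C1) from every initial state.

Given the IPDs up to any fixed index, the future is a mixture of the finitely many processes started from a fixed state. For each of them, the normalized sum converges to the same normal law in Kolmogorov distance. This gives (C2).

For (C3), choose $x_0<x_1$ such that $\nu$ gives positive mass to both $(0,x_0]$ and $[x_1,\infty)$. Let $\nu'$ be $\nu$ conditioned on $[x_1,\infty)$. For some $c'\in(0,1]$, every possible transition has $F_{zz'}\ge c'\nu'$ and $F_{zz'}((0,x_0])\ge c'$. Put $\rho=\gamma c'/\sqrt n$. Whenever $X_i\le x_0$, replace it with probability $\rho$ by a fresh sample from $\nu'$. Let $S_i'$ be the partial sums of the resulting IPDs. This rule is causal, does not use the chain, and has $S_i'\ge S_i$.

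Given the chain, the new IPDs are independent. Each has a density in $[1-\rho/c',1+\rho/c']$ with respect to its original law. The total relative entropy is then at most $n(\rho/c')^2=\gamma^2$. Pinsker's inequality and averaging over the chain show that $S'$ is within $\gamma$ of $S$.

The number of replacements stochastically dominates a binomial variable with $n$ trials and mean $n\rho c'=\gamma c'^2\sqrt n$. Each replacement adds at least $x_1-x_0$ to the lag. By Chebyshev's inequality, (C3) holds with $\eta_0=\gamma c'^2(x_1-x_0)/2$.

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
In (a) we have $Q_N(1)=1$, so Lemma~\ref{lem:count} applies. Part (b) follows from Theorem~\ref{th:main} and Lemma~\ref{lem:markov}.

(c) For every $A>0$, the Cauchy--Schwarz inequality gives
\[
m(r)\le A+\sqrt{\PP(X>A)\,\EE(X\wedge r)^2}.
\]
Since $\EE(X\wedge r)^2\to\infty$, it follows that
\begin{equation}\label{eq:cv}
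v(r)\sim\EE(X\wedge r)^2\quad\text{and}\quad v(r)/m(r)^2\to\infty\qquad\text{as }r\to\infty .
\end{equation}
Fix any $B>0$, let $k=\lceil B\sqrt N\rceil$, and choose $r$ with $km(r)/r=\epsilon/2$. Then $r\to\infty$ as $N\to\infty$, and
\[
\Lambda=\frac{\epsilon^2(N+1-k)}{4k^2}\cdot\frac{v(r)}{m(r)^2}\to\infty .
\]
By~\eqref{eq:ach}, $K(N,\epsilon)\ge k$ for all large $N$.

(d) Let $r_N=N^{1/\alpha}$ for $\alpha<2$ and $r_N=\sqrt{N\ln N}$ for $\alpha=2$. By~\eqref{eq:cv} and integration of the tail, $v(r)$ is $\Theta(r^{2-\alpha})$ or $\Theta(\ln r)$, respectively. So there are $c_1,c_2>0$ such that, for each fixed $B>0$, with $r=Br_N$ and $N$ large,
\[
c_1B^{-\alpha}\le\frac{(N+1)v(r)}{r^2}\le c_2B^{-\alpha},\qquad(N+1)\PP(X>r)\le c_2B^{-\alpha}.
\]
Also, $m(r)$ is $\Theta(1)$, $\Theta(\ln r)$ or $\Theta(r^{1-\alpha})$ according as $\alpha>1$, $\alpha=1$ or $\alpha<1$. Thus $r/m(r)$ has the order claimed for $K(N,\epsilon)$.

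For achievability, take $k=\lfloor\min\{\epsilon r/(2m(r)),N/2\}\rfloor$. Then $\Lambda\ge c_1B^{-\alpha}/2$, and~\eqref{eq:ach} gives an $\epsilon$-covert scheme if $B$ is small.

For the converse, suppose that $2r/m(r)\le k\le N$, and put $t=(N+1-k)m(r)+r$. The sums of the first $N+1-k$ and the first $N+1$ truncated IPDs $X_i\wedge r$ have means $t-r$ and at least $t+r$, respectively. A union bound and Chebyshev's inequality give
\[
Q_N(k)\ge1-(N+1)\PP(X>r)-\frac{2(N+1)v(r)}{r^2}\ge1-3c_2B^{-\alpha}.
\]
This exceeds $2\epsilon$ if $B$ is large. By Lemma~\ref{lem:count}, $K(N,\epsilon)<2r/m(r)$.

\section{Proof of Theorem~\ref{th:rigid}}\label{app:rigid}
The durations of the pairs are i.i.d., bounded and not constant. Donsker's theorem and the central limit theorem give (C1) and (C2).

Consider an $\epsilon$-covert scheme. With probability at least $1-2\epsilon>0$, both $(a_i)_{i\le N+1}$ and $(b_i)_{i\le N+1}$ are sequences that Jack could have produced. We work on this event. We consider only the complete pairs among the first $N+1$ IPDs; these cover the indices $1,\ldots,N$.

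Suppose that one of Bob's pairs differs from Jack's, and measure time from the common start of the first such pair. One stream has packets at times $1,4$ and the other at times $2,3$. In either case Bob releases a packet before Jack sends it, which is impossible. So $b_i=S_i$ on these pairs, and Alice forwards each of these packets at the moment it arrives.

Now suppose that one of Alice's pairs differs from Jack's, and take the first. Her packets are at times $2,3$ while his are at $1,4$, or the reverse. Either way she sends nothing at the time of Jack's first packet in the pair, a contradiction. Hence $a_i=S_i$ for $i\le N$. Since $a_1<\cdots<a_{N+1}$, slot $i$ is her only departure at time $S_i$, and so it carries Jack's packet. With positive probability, then, none of the first $N$ packets is hers.

\end{document}
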